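# The computational price of sparse coding for multitask and transfer learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the benefit of sparse coding in multitask and transfer learning is available to an efficient algorithm. There are $T$ tasks with arbitrary distributions on $d$ inputs, such as the pixels of an image, and the learner competes with $\ell_1$-combinations of the best $K$ bounded atoms. With unlimited computation, $O(\ln K)$ examples per task suffice once $T\ge dK$. We show that in polynomial time the required number is of order $K^{1/q}$, where $T=d^\tau$ and $q$ is the integer part of $\tau\geq 1$. The upper bound is unconditional. The lower bound assumes that random constraint satisfaction problems are hard to refute, and it holds unconditionally for learners of low degree. The upper bound extends to adversarial sequences and to subexponential running times. This gives improved mistake bounds for the problem of learning binary relations of Goldman, Rivest and Schapire.

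## 1 Introduction

A common way to share information between learning tasks is to express all predictors through the same $K$ features. If the combinations are dense, the features can be found by convex optimization (Argyriou et al., 2008), and each task then needs of order $K$ examples. Maurer, Pontil and Romera-Paredes (2013) showed that the dependence on $K$ becomes logarithmic if the combinations have small $\ell_1$-norm and the tasks are numerous. Their bounds allow every task its own input distribution. They concern the exact minimizer of a nonconvex problem, however, and so leave open whether an efficient method can realize this exponential saving.

We answer this question for the kind of data in their last experiment, where a task is an image and an example is one of its $d$ pixels. The same model describes a user who rates some of $d$ items. We let the distribution of the observed pixels vary freely between tasks. Under a hypothesis on random constraint satisfaction, the number of examples per task which a polynomial-time learner needs for a fixed small excess risk follows a staircase as $d\to\infty$.

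| Number of tasks | Examples per task, necessary and sufficient |
|---|---|
| $d\le T\le d^{2-\epsilon}$ | $\Theta(K)$ |
| $d^2\le T\le d^{3-\epsilon}$ | $\Theta(\sqrt K)$ |
| $d^q\le T\le d^{q+1-\epsilon}$ | $\Theta_q(K^{1/q})$ |

On the first step no efficient method improves on a dense representation in the worst case. Each further power of $d$ buys a higher root of $K$, and no polynomial number of tasks buys $\ln K$.

An online version of the question is much older. Goldman et al. (1993) considered the prediction, in adversarial order, of the entries of a binary $T\times d$ matrix with $K$ distinct rows. The halving algorithm makes $O(Kd+T\ln K)$ mistakes, but takes exponential time. The best efficient bounds known to us are $O(Kd+T\sqrt{d\ln K})$ (Goldman and Warmuth, 1995) and $O(K(T+d)\ln(T+d))$ (Herbster et al., 2016). We obtain $O_q(K^{1/q}T+K^2d^q\ln d)$ for every $q$. Under a variant of our hypothesis we also show that a power of $K$ is unavoidable in the first term.

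The closest precursor of our upper bounds is the work of Hazan and Ma (2016) on compression. They relax dictionary learning by sums of squares and reconstruct $d^{O(p)}$ signals from about $K^{1/p}$ uniformly sampled coordinates each. The idea of replacing the maximum over atoms by an even moment is theirs. Here we obtain exact exponents, allow arbitrary sampling and adversarial order, and give matching lower bounds. Trade-offs between tasks and examples also appear in mixed linear regression with isotropic inputs (Kong et al., 2020a,b), and Aliakbarpour et al. (2024) study them without computational constraints. Our lower bounds use the passage from learning to refutation of Daniely et al. (2013), which Barak and Moitra (2016) applied to tensor completion.

Section 2 describes the problem and a convex method. Section 3 gives the learning bounds, Section 4 the lower bounds, and Section 5 lists what remains open. All proofs are in the appendix.

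## 2 Method

Predictors are vectors $w\in\mathbb R^d$ and inputs are canonical basis vectors, which we call pixels. Sparse coding for multitask learning is the problem

$$
\min_{D\in\mathcal D_K}\ \frac1T\sum_{t=1}^T\ \min_{\gamma\in\mathcal C_\alpha}\ \frac1m\sum_{i=1}^m\ell(\langle D\gamma,x_{ti}\rangle,y_{ti}), \tag{1}
$$

with the following ingredients.

- $\mathcal D_K$ is the set of $d\times K$ matrices with entries in $[-1,1]$. The columns $a_1,\dots,a_K$ are the atoms. Maurer et al. (2013) bound the atoms in Euclidean norm. We bound each entry, as is natural for grey levels and ratings.
- $\mathcal C_\alpha=\{\gamma\in\mathbb R^K:\|\gamma\|_1\le\alpha\}$ is the set of codes.
- The $m$ examples $(x_{ti},y_{ti})$ of task $t$ are drawn from a distribution $\mu_t$, and all examples are independent.
- The loss $\ell$ is convex and $L$-Lipschitz in its first argument, and $\ell(0,\cdot)$ is bounded. Its values and subgradients can be computed efficiently.

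We now replace the dictionary by an object which ranges over a convex set. Fix an integer $q\ge1$. Let $\mathcal Q$ be the set of positive semidefinite matrices, indexed by $\{1,\dots,d\}^q$, whose diagonal entries are at most $1$. For $Q\in\mathcal Q$ put

$$
P_Q(g)=\langle g^{\otimes q},Q\,g^{\otimes q}\rangle,\qquad g\in\mathbb R^d .
$$

This polynomial stands in for the moment $\frac1K\sum_k\langle a_k,g\rangle^{2q}$ of a dictionary. Let $\mathcal W(Q)$ be the set of $w\in\mathbb R^d$ for which

$$
g\mapsto 2q-1+K\alpha^{2q}P_Q(g)-2q\langle w,g\rangle \tag{2}
$$

is a sum of squares of polynomials. Our method is

$$
\min_{Q\in\mathcal Q}\ \frac1T\sum_{t=1}^T\ \min_{w_t\in\mathcal W(Q)}\ \frac1m\sum_{i=1}^m\ell(\langle w_t,x_{ti}\rangle,y_{ti}). \tag{3}
$$

The coefficients of (2) are affine in $(Q,w)$. Hence (3) is a jointly convex problem with semidefinite constraints, of size polynomial in $d^q$, $T$ and $m$. We state our bounds for exact minimizers. An optimization error adds to them unchanged.

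For $q=1$ the constraint says that $w$ lies in the range of $Q$ and $\langle w,Q^{+}w\rangle\le K\alpha^2$. This is multitask feature learning (Argyriou et al., 2008) with the normalization of the max-norm (Srebro and Shraibman, 2005).

## 3 Learning bounds

We treat three settings in turn: a fixed set of tasks, tasks drawn from an environment, and an adversarial sequence of examples.

### 3.1 Multitask learning

For $W=(w_1,\dots,w_T)$ define the task-average risk and its optimal value under sparse coding by

$$
R(W)=\frac1T\sum_{t=1}^T\mathbb E_{(x,y)\sim\mu_t}\,\ell(\langle w_t,x\rangle,y),\qquad
R^*=\min_{D\in\mathcal D_K,\ \gamma_t\in\mathcal C_\alpha}R(D\gamma_1,\dots,D\gamma_T).
$$

A count of extreme points (Section B.1) shows that the minimizer of (1) has expected excess risk at most

$$
2L\alpha\sqrt{\frac{2dK\ln2}{mT}+\frac{2\ln(2K)}m}. \tag{4}
$$

This is the benchmark for the efficient method.

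**Theorem 1.** *For all distributions $\mu_1,\dots,\mu_T$, the predictors $\hat W$ returned by (3) satisfy*

$$
\mathbb E R(\hat W)-R^*\le 2L\alpha\sqrt{\frac{qK^{1/q}}m}\left(1+\sqrt{\frac{2\pi d^q}T}\right)^{1/q}.
$$

Three cases show how to read the bound.

1. If $T\ge d^q$, it is at most $8L\alpha\sqrt{qK^{1/q}/m}$. It requires no generative model and no incoherence, and it has no logarithmic factor.
2. For $q=1$ it is of order $\sqrt{dK/(mT)}+\sqrt{K/m}$. The first term agrees with (4), and the second is the cost of a dense representation.
3. For $q=\lceil\ln(2K)\rceil$ and $T\ge d^q$ it is of order $\sqrt{\ln(2K)/m}$. Both the running time and the number of tasks are then quasi-polynomial.

### 3.2 Learning to learn

Now let the tasks be drawn independently from an environment $\mathcal E$, that is, a distribution over distributions $\mu$ (Baxter, 2000). The learner sees $m$ examples from each of $T$ training tasks, and then $m$ examples from a new task. Its transfer risk is its expected loss on the new task. The benchmark is

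$$
R_{\rm opt}=\min_{D\in\mathcal D_K}R_{\mathcal E}(D),\qquad
R_{\mathcal E}(D)=\mathbb E_{\mu\sim\mathcal E}\ \min_{\gamma\in\mathcal C_\alpha}\ \mathbb E_{(x,y)\sim\mu}\,\ell(\langle D\gamma,x\rangle,y).
$$

We insert the new sample among the training samples at a random position and solve (3). Minimizing out the other variables shows that this is empirical risk minimization on the new task, with a convex penalty determined by the training tasks.

**Theorem 2.** *For every environment, the expected transfer risk of this method exceeds $R_{\rm opt}$ by at most the bound of Theorem 1.*

The method keeps the penalty and does not commit to a dictionary. This is why the bound tends to zero as $m\to\infty$ for fixed $T$, unlike the transfer bound of Maurer et al. (2013).

### 3.3 Connection to learning binary relations

In the online setting an adversary names a task and a pixel in each round. The learner predicts a real number and then sees the label. The regret is the learner's total loss minus that of the best $D\in\mathcal D_K$ and $\gamma_1,\dots,\gamma_T\in\mathcal C_\alpha$ in hindsight. A second parameter $\Delta$ now controls the running time.

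**Theorem 3.** *Let $q\le\Delta\le d/2$ be integers and put*

$$
V=\Delta\,(8d/\Delta)^q\ln d .
$$

*There are deterministic online algorithms, running in time polynomial in $d^\Delta$ and the number of rounds, with the following guarantees.*

*(i) If $T\ge m^{2q-1}V$, then on every sequence of $mT$ rounds involving $T$ tasks the regret per round is at most $4L\alpha\sqrt{qK^{1/q}/m}$.*

*(ii) If the labels are entries of a $T\times d$ sign matrix with at most $K$ distinct rows, the number of mistakes is at most*

$$
13\,qK^{1/q}\,T+32\,q^2K^2V .
$$

We note two consequences.

1. For $\Delta=q$ the algorithms run in polynomial time and $V=O_q(d^q\ln d)$. For instance, if $T\ge K^2d^2\ln d$ there are $O(\sqrt K)$ mistakes per row. The earlier efficient bounds give $O(\min\{K\ln T,\sqrt{d\ln K}\})$.
2. Time can replace tasks. Fix $K$ and $m$, and let $T=d^\tau$ with $1<\tau<q$. Then the rate $\sqrt{K^{1/q}/m}$ is reached in time $\exp(d^{(q-\tau)/(q-1)+o(1)})$.

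The proof combines three known devices: a random-walk potential (see Rakhlin et al., 2012), entropic regularization of matrices with constrained diagonal (Hazan et al., 2012), and Kikuchi matrices (Wein et al., 2019). Guruswami et al. (2022) used the last of these to obtain the analogous trade-off for refutation.

## 4 Lower bounds

Throughout this section $\alpha=1$, the labels are $\pm1$, and $\ell(s,y)=\max\{0,1-ys\}$ is the hinge loss.

### 4.1 Polynomial-time learners

A *linear code* is a subgroup $C$ of $\{-1,1\}^b$. It has *strength* $s$ if, for a uniformly random word $c\in C$, every product of between $1$ and $s$ distinct coordinates has mean zero.

An *instance* is a list of $T$ constraints on sign variables $z(i,j)$, where $i\le b$ and $j\le n$. Constraint $t$ consists of indices $j_t\in\{1,\dots,n\}^b$ and signs $u_t\in\{-1,1\}^b$. It is satisfied if the word

$$
\big(u_{ti}\,z(i,j_{ti})\big)_{i\le b} \tag{5}
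$$

belongs to $C$. In a *random instance* all indices and signs are independent and uniform.

A randomized algorithm *refutes* a property if, for all large $n$, it does both of the following with probability at least $2/3$: it accepts any given instance with the property, and it rejects a random instance.

**Hypothesis A.** *Let $q\geq1$, let $C$ have strength $2q+1$, and let $T=O(n^\tau)$ with $\tau<q+1$. No polynomial-time algorithm refutes the property that some assignment satisfies 99% of the constraints.*

Hypotheses of this form go back to Feige (2002), and to Barak et al. (2013) for general predicates. The exponent $q+1$ is where known algorithms start to succeed (Allen et al., 2015). Below it, the sum-of-squares hierarchy provably needs degree $n^{\Omega(1)}$ (Kothari et al., 2017). Using separate variables for each position $i$ only weakens the hypothesis. We need it for long codes, and we do not know how to derive it from the case of a single parity check.

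**Theorem 4.** *Assume Hypothesis A. Fix $q$, $K\ge2^q$, $m$ and $0<\tau<q+1$, and let $T=\lceil d^\tau\rceil$. For every randomized polynomial-time multitask learner there are infinitely many $d$, and distributions $\mu_1,\dots,\mu_T$ for each, such that*

$$
\mathbb ER(\hat W)-R^*\ \ge\ \frac1{150}\min\left\{1,\sqrt{\frac{K^{1/q}}m}\right\}.
$$

*The same lower bound holds for the excess transfer risk, and for the regret per round over $mT$ rounds.*

The theorem has the following consequences.

1. For $q\le\tau<q+1$ it matches Theorems 1 and 2 up to a factor $O(\sqrt q)$, uniformly in $K$ and $m$. This gives the table of the introduction. For $q<\tau<q+1$ it also matches Theorem 3(i).
2. The learner may return arbitrary predictors. The bound therefore covers every efficient architecture, whether or not it uses a dictionary.
3. For $\tau>1$ the benchmark (4) is of order $\sqrt{\ln (2K)/m}$. The obstacle is thus purely computational.

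The tasks in Theorem 4 have noisy labels. For noise-free binary relations we use a variant of the hypothesis.

**Hypothesis B.** *For every $q$ there is an $f$ with the following property. For $C$ and $T$ as in Hypothesis A, no polynomial-time algorithm refutes the existence of an assignment whose words (5) all lie within Hamming distance $f$ of $C$.*

This variant has been studied less. The same sum-of-squares lower bound supports it. Moreover, no nonzero function of degree at most $f$ over $\mathbb F_2$ vanishes on a Hamming ball of radius $f$. This is the usual criterion for resistance to algebraic attacks (Applebaum and Lovett, 2016).

**Theorem 5.** *Assume Hypothesis B. For every $q$ there is a $c>0$ such that no polynomial-time algorithm for binary relations has an expected mistake bound $O(K^cT)+F(K)d^q$, whatever the function $F$.*

In particular, under Hypothesis B the bound of the halving algorithm cannot be attained efficiently.

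### 4.2 Bounds without average-case assumptions

We say that a multitask learner has *degree* $\Delta$ if each of its predictions for a task $t$ is a finite sum of functions of the following kind. Each function may depend on all inputs, on the labels of task $t$, and on the labels of at most $\Delta-1$ other tasks. This includes all polynomials of degree less than $\Delta$ in the labels.

**Theorem 6.** *Let $K\ge2^q$ and*

$$
T\le\frac{\Delta}{6K^6}\left(\frac d{2\Delta}\right)^{q+1}.
$$

*For every $m$ and every learner of degree $\Delta$ there are $\mu_1,\dots,\mu_T$ with*

$$
\mathbb ER(\hat W)-R^*\ge\frac1{16}\min\left\{1,\sqrt{\frac{K^{1/q}}m}\right\}.
$$

Here $K$ may grow polynomially with $d$. Up to a logarithm and factors depending on $q$, $K$ and $m$, the threshold $\Delta(d/\Delta)^{q+1}$ is the one at which Theorem 3 reaches the next step in time $d^{O(\Delta)}$.

The last result explains why method (3) does not return a dictionary.

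**Theorem 7.** *Let $K\ge4$ be a power of two and let $\epsilon>0$. Given an explicit finite environment, it is NP-hard to distinguish between the following two cases.*

*(a) Some $D\in\mathcal D_K$ has $R_{\mathcal E}(D)\le\epsilon$.*

*(b) For every $K'$, every $D\in\mathcal D_{K'}$ has $R_{\mathcal E}(D)\ge1-2\sqrt{\ln(2K'(K+1))/(K-1)}$.*

Thus, unless P = NP, an efficient algorithm needs $e^{\Omega(K)}$ atoms to reach risk $1/2$ on environments which $K$ atoms fit almost perfectly. With so many atoms the Lasso bound $\sqrt{\ln K'/m}$ is no better than the dense one.

## 5 Summary

We have determined the benefit of sparse coding for polynomial-time learners when the tasks have arbitrary distributions on a finite input space. With $d^\tau$ tasks, the $K$ examples per task of a dense representation can be reduced to $K^{1/\lfloor\tau\rfloor}$, and under Hypothesis A no further. The upper bounds, the low-degree bound and the NP-hardness result do not use that hypothesis.

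Our hard instances rely on input distributions which differ between tasks. They give no lower bound for uniformly sampled pixels, nor for the Euclidean normalization of Maurer et al. (2013). Theorem 4 fixes $K$ as $d$ grows, and the exact shape of the transitions between steps is open when $K$ is a power of $d$. It would also be useful to find the corresponding staircase for other sets of codes, such as those given by group norms.

## References

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. Metalearning with very few samples per task. *COLT*, 2024.

Allen, S. R., O'Donnell, R., and Witmer, D. How to refute a random CSP. *FOCS*, 2015.

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

Applebaum, B. and Lovett, S. Algebraic attacks against random local functions and their countermeasures. *STOC*, 2016.

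Argyriou, A., Evgeniou, T., and Pontil, M. Convex multi-task feature learning. *Machine Learning*, 73, 2008.

Barak, B., Kindler, G., and Steurer, D. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *ITCS*, 2013.

Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

Baxter, J. A model of inductive bias learning. *J. Artificial Intelligence Research*, 12, 2000.

Chan, S. O. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 63, 2016.

Daniely, A., Linial, N., and Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

Feige, U. Relations between average case complexity and approximation complexity. *STOC*, 2002.

Goldman, S. A., Rivest, R. L., and Schapire, R. E. Learning binary relations and total orders. *SIAM J. Computing*, 22, 1993.

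Goldman, S. A. and Warmuth, M. K. Learning binary relations using weighted majority voting. *Machine Learning*, 20, 1995.

Guruswami, V., Kothari, P. K., and Manohar, P. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

Hazan, E. and Ma, T. A non-generative framework and convex relaxations for unsupervised learning. *NIPS*, 2016.

Herbster, M., Pasteris, S., and Pontil, M. Mistake bounds for binary matrix completion. *NIPS*, 2016.

Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. Meta-learning for mixed linear regression. *ICML*, 2020a.

Kong, W., Somani, R., Kakade, S., and Oh, S. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020b.

Kothari, P. K., Mori, R., O'Donnell, R., and Witmer, D. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

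Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Maurer, A., Pontil, M., and Romera-Paredes, B. Sparse coding for multitask and transfer learning. *ICML*, 2013. arXiv:1209.0738.

Rakhlin, A., Shamir, O., and Sridharan, K. Relax and randomize: from value to algorithms. *NIPS*, 2012.

Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. *COLT*, 2005.

Wein, A. S., El Alaoui, A., and Moore, C. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

# Appendix

## A Notation and tools

The letter $\sigma$ denotes independent uniform signs, and $\|\cdot\|$ is the Euclidean or operator norm.

### A.1 Rademacher averages

We use three standard inequalities (Ledoux and Talagrand, 1991).

- *Symmetrization.* For independent $Z_i$,
$$\mathbb E\sup_f\sum_i\big(\mathbb Ef_i(Z_i)-f_i(Z_i)\big)\le2\,\mathbb E\sup_f\sum_i\sigma_if_i(Z_i).$$
The same holds with the sign on the left reversed.
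- *Contraction.* If the functions $\psi_i$ are $L$-Lipschitz, then $\mathbb E\sup_{s\in S}\sum_i\sigma_i\psi_i(s_i)\le L\,\mathbb E\sup_{s\in S}\sum_i\sigma_is_i$.
- *Finite sets.* $\mathbb E\max_{s\in S}\sum_i\sigma_is_i\le\max_{s\in S}\|s\|\sqrt{2\ln|S|}$.

Comparison with Gaussian moments and the arithmetic–geometric mean inequality give

$$
\mathbb E(\sigma_1+\dots+\sigma_m)^{2q}\le1\cdot3\cdots(2q-1)\,m^q\le(qm)^q. \tag{6}
$$

### A.2 Matrix inequalities

A density matrix is a positive semidefinite matrix $\rho$ of trace one. Its entropy is $S(\rho)=-\operatorname{tr}\rho\ln\rho\geq0$. For symmetric $Y$ and $Z$ we use the Gibbs variational inequality and the Golden–Thompson inequality:

$$
\operatorname{tr}\rho Y+S(\rho)\le\ln\operatorname{tr}e^Y,\qquad \operatorname{tr}e^{Y+Z}\le\operatorname{tr}e^Ye^Z.
$$

### A.3 Codes

The first lemma is the classical construction from dual BCH codes (Alon et al., 1986).

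**Lemma 8.** *If $b\ge2$ is a power of two, there is a linear code of length $b$ and strength $2q+1$ which is closed under negation and has at most $2b^q$ words.*

*Proof.* Index the coordinates by $\xi\in\mathbb F_b$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. Take the words

$$
c_\xi=(-1)^{\lambda_0+\operatorname{Tr}(\lambda_1\xi+\lambda_2\xi^3+\dots+\lambda_q\xi^{2q-1})},\qquad\lambda_0\in\mathbb F_2,\quad \lambda_1,\dots,\lambda_q\in\mathbb F_b .
$$

Suppose that $\prod_{\xi\in I}c_\xi$ has nonzero mean. Then $\sum_{\xi\in I}\xi^j=0$ for $j=0$ and for all odd $j<2q$. Squaring extends this to all $0\le j\le2q$. Since Vandermonde matrices are invertible, $I$ is empty or $|I|\ge2q+2$. ∎

**Theorem 9** (Chan, 2016). *Let $C$ be a linear code of length $b\ge3$ and strength $2$, and let $\epsilon>0$. Consider $b$-partite instances as in Section 4.1, with a probability distribution on the constraints. It is NP-hard to distinguish those where some assignment satisfies weight at least $1-\epsilon$ from those where every assignment satisfies weight at most $|C|2^{-b}+\epsilon$.*

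## B Proofs

### B.1 Multitask learning

We first show that the relaxation contains sparse coding, and bound its support function.

**Lemma 10.** *(i) For every $D\in\mathcal D_K$ there is a $Q\in\mathcal Q$ with $D\mathcal C_\alpha\subseteq\mathcal W(Q)$.*

*(ii) If $w\in\mathcal W(Q)$, then $\langle w,g\rangle\le\alpha\,(KP_Q(g))^{1/(2q)}$ for all $g$.*

*Proof.* (i) Take $Q=\frac1K\sum_ka_k^{\otimes q}(a_k^{\otimes q})^\top$. For $w=D\gamma$ put $\lambda_k=|\gamma_k|/\alpha$ and $s_k=\pm\alpha\langle a_k,g\rangle$, with the sign of $\gamma_k$. The polynomial (2) equals

$$
\sum_k\lambda_k\big(2q-1+s_k^{2q}-2qs_k\big)+\sum_k(1-\lambda_k)s_k^{2q}+(2q-1)\Big(1-\sum_k\lambda_k\Big).
$$

The univariate polynomial $2q-1+s^{2q}-2qs$ is nonnegative, hence a sum of squares. Since $\sum_k\lambda_k\le1$, the whole expression is a sum of squares.

(ii) Let $A=\alpha(KP_Q(g))^{1/(2q)}$. Evaluating (2) at $\lambda g$ gives $2q\lambda\langle w,g\rangle\le2q-1+(\lambda A)^{2q}$. Take $\lambda=1/A$, or let $\lambda\to\infty$ if $A=0$. ∎

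Problem (3) meets the usual conditions for the ellipsoid method. Its feasible set is bounded. For $w_t$ this follows from part (ii). For the Gram matrix certifying (2), the trace in the orthonormal Hermite basis equals the Gaussian mean of (2), which is bounded. The point $Q=I/2$, $w_t=0$ is strictly feasible. Indeed, $1+u^q-u^j\geq0$ for $u\ge0$ and $0\le j\le q$, so each $1+\|g\|^{2q}-\|g\|^{2j}$ is a sum of squares, while $\sum_{j\le q}\|g\|^{2j}$ has a positive definite Gram matrix.

Now fix the inputs and put $g_t=\frac1m\sum_i\sigma_{ti}x_{ti}$.

**Proposition 11.** *For all inputs,*

$$
\mathbb E\sup_{Q\in\mathcal Q}\frac1T\sum_t\sqrt{P_Q(g_t)}\le\left(\frac qm\right)^{q/2}\left(1+\sqrt{\frac{2\pi d^q}T}\right).
$$

*Proof.* The entries of any $Q\in\mathcal Q$ are at most $1$ in absolute value. Expand $m^{2q}P_Q(g_t)$. Each term is an entry of $Q$ times a product of $2q$ signs, and that product has mean $0$ or $1$. By (6),

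$$
\mathbb EP_Q(g_t)\le m^{-2q}\,\mathbb E\Big(\sum_i\sigma_i\Big)^{2q}\le(q/m)^q. \tag{7}
$$

Write $v_t=g_t^{\otimes q}$. The choice $Q=I$ in (7) gives $\mathbb E\|v_t\|^2\le(q/m)^q$. Define

$$
\Psi=\sup_{\|u\|\le1}\sum_t\big(|\langle u,v_t\rangle|-\mathbb E|\langle u,v_t\rangle|\big)\ \ge0 .
$$

The $v_t$ are independent, so symmetrization and contraction, with new signs $\sigma'_t$, give

$$
\mathbb E\Psi\le2\,\mathbb E\Big\|\sum_t\sigma'_tv_t\Big\|\le2\sqrt T\,(q/m)^{q/2}.
$$

For $Q\in\mathcal Q$ let $\zeta\sim\mathcal N(0,Q)$. Then $\sqrt{P_Q(g_t)}=\sqrt{\pi/2}\;\mathbb E_\zeta|\langle\zeta,v_t\rangle|$ and $\mathbb E\|\zeta\|\le\sqrt{\operatorname{tr}Q}\le d^{q/2}$. Apply the definition of $\Psi$ in the direction of $\zeta$ and average over $\zeta$. This gives, for all $Q$ simultaneously,

$$
\sum_t\sqrt{P_Q(g_t)}\le\sum_t\mathbb E\sqrt{P_Q(g_t)}+\sqrt{\pi/2}\;d^{q/2}\,\Psi .
$$

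By (7) the sum on the right is at most $T(q/m)^{q/2}$. Take the supremum over $Q$ and then the expectation. ∎

*Proof of Theorem 1.* Let $\hat R$ be the empirical task-average risk. By Lemma 10(i), the predictors attaining $R^*$ are feasible for (3). With suprema over all feasible $W$, symmetrization and contraction therefore give

$$
\mathbb ER(\hat W)-R^*\le\mathbb E\sup_W\big(R(W)-\hat R(W)\big)\le2L\,\mathbb E\sup_W\frac1T\sum_t\langle w_t,g_t\rangle. \tag{8}
$$

By Lemma 10(ii) and concavity of $s\mapsto s^{1/q}$,

$$
\frac1T\sum_t\langle w_t,g_t\rangle\le\alpha K^{1/(2q)}\Big(\frac1T\sum_t\sqrt{P_Q(g_t)}\Big)^{1/q}.
$$

Jensen's inequality and Proposition 11 complete the proof. ∎

To obtain (4), apply (8) to the feasible set of (1). The last supremum is attained at a sign matrix $D$ and at vertices of $\mathcal C_\alpha$. There are $2^{dK}(2K)^T$ such choices, and the bound for finite sets applies.

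### B.2 Learning to learn

*Proof of Theorem 2.* The $T+1$ tasks are independent and identically distributed, and the position of the new task is uniform. The expected transfer risk therefore equals the expected task-average risk. Apply Theorem 1 conditionally on the tasks. Finally, $\mathbb ER^*\le R_{\rm opt}$, because the expectation of a minimum over $D$ is at most the minimum of the expectations. ∎

### B.3 Online learning

Write $a^I=\prod_{i\in I}a_i$. Call a function $p$ on $\{-1,1\}^d$ *admissible* if $p(a)=\sum_Ic_Ia^I$, where the sets $I$ have even size at most $2q$ and $\sum_I|c_I|\le\beta$. We first build a forecaster which competes with a single atom.

**Lemma 12.** *Let $0<\kappa\le1$. In round $r$ a forecaster sees an admissible $p_r$, outputs a number $\hat p_r$, and then sees $\epsilon_r\in[-1,1]$. There is a forecaster, running in time polynomial in $d^\Delta$ and $r$, such that for all $N$ and all $a\in\{-1,1\}^d$,*

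$$
\sum_{r\le N}\epsilon_r\big(p_r(a)-\hat p_r\big)\le\beta\,(V/\kappa+\kappa N).
$$

*Proof.* We index matrices by the $\Delta$-subsets of $\{1,\dots,d\}$. For $|I|=2j\le 2q$, let $A_I(U,U')=1$ if the symmetric difference of $U$ and $U'$ is $I$, and $0$ otherwise. This matrix is symmetric and has at most one nonzero entry in each row. With $(x)_j$ the falling factorial, its fraction of nonzero rows is

$$
\phi_j=\binom{2j}j\frac{(\Delta)_j\,(d-\Delta)_j}{(d)_{2j}}\ \ge\ \Big(\frac\Delta{e^2d}\Big)^j\ \ge\ \Big(\frac\Delta{8d}\Big)^q=:\phi .
$$

Here we used $\binom{2j}j\ge2^j$ and $(x)_j\ge(x/e)^j$ for $x\ge j$. Put $X_I=A_I/\phi_j$.

Let $\mathcal K$ be the set of density matrices with constant diagonal. Since $A_I^2$ is diagonal, every $\rho\in\mathcal K$ satisfies $\operatorname{tr}\rho X_I^2=1/\phi_j$. The matrix $\rho_a(U,U')=a^Ua^{U'}/\binom d\Delta$ lies in $\mathcal K$, and $\operatorname{tr}\rho_aX_I=a^I$.

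To $p_r=\sum_Ic_Ia^I$ associate $B_r=\sum_Ic_IX_I$. Both $\|X\|$ and $(\operatorname{tr}\rho X^2)^{1/2}$ satisfy the triangle inequality, so

$$
\operatorname{tr}\rho_aB_r=p_r(a),\qquad\|B_r\|\le\beta/\phi,\qquad\operatorname{tr}\rho B_r^2\le\beta^2/\phi\quad(\rho\in\mathcal K).
$$

Define $\Phi(Y)=\max_{\rho\in\mathcal K}\{\operatorname{tr}\rho Y+S(\rho)\}$. The maximizer is positive definite, and the Lagrange conditions give it the form $\rho=\exp(Y-\Lambda)$ with $\Lambda$ diagonal. Hence $\Phi(Y)=\operatorname{tr}\rho\Lambda=\operatorname{tr}\rho'\Lambda$ for every $\rho'\in\mathcal K$. For $\|Z\|\le1$, Section A.2 and the inequality $e^s\le1+s+s^2$ on $[-1,1]$ give

$$
\Phi(Y+Z)-\Phi(Y)\le\ln\operatorname{tr}e^{Y-\Lambda+Z}\le\ln\operatorname{tr}\rho e^Z\le\operatorname{tr}\rho Z+\operatorname{tr}\rho Z^2. \tag{9}
$$

Put $\eta=\kappa\phi/\beta$ and $Y_r=\eta\sum_{s<r}\epsilon_sB_s$. The forecaster computes the maximizer $\rho_r$ in $\Phi(Y_r)$ and outputs $\hat p_r=\operatorname{tr}\rho_rB_r$. This is a concave maximization over matrices of order $\binom d\Delta$, which can be solved to any accuracy in the stated time. Since $\Phi(0)\le\Delta\ln d$, summing (9) yields

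$$
\eta\sum_r\epsilon_rp_r(a)\le\Phi(Y_{N+1})\le\Delta\ln d+\eta\sum_r\epsilon_r\hat p_r+N\eta^2\beta^2/\phi .
$$

Divide by $\eta$ and note that $V=\Delta\ln d/\phi$. ∎

Next we choose the functions $p_r$. Cut the rounds of each task into consecutive blocks of length $m$, the last of which may be incomplete. After $N$ rounds there are at most $T+N/m$ blocks. Define

$$
h_j(u)=\mathbb E(u+\sigma_1+\dots+\sigma_j)^{2q}.
$$

Suppose that round $r$ has pixel $x_r$ and is number $m-j$ in its block. Let $G$ be the sum of $\epsilon_sx_s$ over the earlier rounds of that block, and put

$$
p_r(a)=\langle a,x_r\rangle\,\frac{h_j(\langle a,G\rangle+1)-h_j(\langle a,G\rangle-1)}2 .
$$

The fraction is an odd polynomial in $\langle a,G\rangle$ of degree $2q-1$ with nonnegative coefficients. The sum of the absolute coefficients of $p_r$ is therefore at most the value of this polynomial at $\|G\|_1\le m-j-1$. By the mean value theorem that value is at most $2qm^{2q-1}$. So $p_r$ is admissible with $\beta=2qm^{2q-1}$.

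**Lemma 13.** *For a block $B$ let $G_B=\sum_{r\in B}\epsilon_rx_r$. For every $a\in[-1,1]^d$,*

$$
\sum_B\langle a,G_B\rangle^{2q}\le\Big(T+\frac Nm\Big)(qm)^q+\sum_r\epsilon_r\hat p_r+\beta\,(V/\kappa+\kappa N).
$$

*Proof.* The left side is convex in $a$, so we may take $a\in\{-1,1\}^d$. Convexity of $h_j$ gives, for $|s|\le1$,

$$
h_j(u+s)\le\frac{1+s}2h_j(u+1)+\frac{1-s}2h_j(u-1)=h_{j+1}(u)+s\,\frac{h_j(u+1)-h_j(u-1)}2 .
$$

Apply this with $s=\epsilon_r\langle a,x_r\rangle$ along a block. Using $u^{2q}\le h_j(u)$ at its end, we get

$$
\langle a,G_B\rangle^{2q}\le h_m(0)+\sum_{r\in B}\epsilon_rp_r(a).
$$

Sum over the blocks and apply (6) and Lemma 12. ∎

*Proof of Theorem 3.* (i) Let $N=mT$, $\kappa=\sqrt{V/N}$, $A=K^{1/(2q)}\sqrt{qm}$ and $\lambda=\alpha K/(2qA^{2q-1})$. The learner predicts $\lambda\hat p_r$. It then chooses $\epsilon_r$ so that $-L\epsilon_r$ is a subgradient of the loss at this prediction. By convexity, the regret against a dictionary with atoms $a_k$ is at most

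$$
L\Big(\alpha\sum_B\max_k|\langle a_k,G_B\rangle|-\lambda\sum_r\epsilon_r\hat p_r\Big).
$$

Young's inequality gives

$$
\max_k|\langle a_k,G_B\rangle|\le\frac{2q-1}{2q}A+\frac1{2qA^{2q-1}}\sum_k\langle a_k,G_B\rangle^{2q}.
$$

Apply Lemma 13 to each atom. The terms $\epsilon_r\hat p_r$ cancel. There are at most $2T$ blocks and $K(qm)^q=A^{2q}$, so the regret is at most

$$
L\big(2\alpha AT+2\lambda\beta\sqrt{NV}\big)=2L\alpha\Big(AT+K^{1/(2q)}(m/q)^{q-1/2}\sqrt{NV}\Big).
$$

Since $V\le T/m^{2q-1}$, this is at most $4L\alpha AT$. Divide by $mT$.

(ii) Let $m=\lceil q(4K)^{1/q}\rceil$ and $\kappa=1/(8qK)$. The learner predicts the sign of $\hat p_r$. If the prediction is correct, it erases the round from its history. Otherwise it sets $\epsilon_r$ equal to the label, so that $\epsilon_r\hat p_r\le0$.

After $N$ mistakes there are at least $N/m-T$ complete blocks. Each of them satisfies $\langle a_k,G_B\rangle=m$ for one of the distinct rows $a_1,\dots,a_K$. Sum Lemma 13 over these rows and divide by $m^{2q-1}$:

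$$
N-mT\le K(q/m)^q(N+mT)+2qK(V/\kappa+\kappa N)\le\frac{N+mT}4+16q^2K^2V+\frac N4 .
$$

Hence $N\le\frac52mT+32q^2K^2V$. The claim follows from $m\le5qK^{1/q}$. ∎

### B.4 Lower bounds

All four proofs turn constraints into tasks. The pixels are the pairs $(i,j)$ with $i\le b$ and $j\le n$. Given a constraint $(j_t,u_t)$ and $\theta\in(0,1]$, the task $\mu_t$ picks $i$ uniformly. It returns the pixel $(i,j_{ti})$ and a label $y\in\{-1,1\}$ with mean $\theta u_{ti}$. For predictors with entries in $[-1,1]$ the hinge loss is linear, so

$$
R(W)=1-\theta\,\Gamma(W),\qquad\Gamma(W)=\frac1{bT}\sum_{t,i}u_{ti}\,w_t(i,j_{ti}). \tag{10}
$$

Given an assignment $z$, define the atoms $a_c(i,j)=c_iz(i,j)$ for $c\in C$. If $z$ satisfies constraint $t$ with word $c$, then $a_c(i,j_{ti})=u_{ti}$ for all $i$. The atom $a_c$ then has risk $1-\theta$ on task $t$. The zero predictor has risk $1$ on every task.

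For Theorems 4 and 6 we let $b$ be the largest power of two with $b^q\le K$, so that $b>K^{1/q}/2$. We take $C$ from Lemma 8 and set

$$
n=\lfloor d/b\rfloor,\qquad\theta=\tfrac1{10}\min\{1,\sqrt{b/m}\}.
$$

Since $a_{-c}=-a_c$, we need at most $b^q\le K$ atoms. Thus, if a fraction $v$ of the constraints can be satisfied,

$$
R^*\le1-v\theta. \tag{11}
$$

If instead the signs $u_{ti}$ are independent and uniform, the data say little about them.

**Lemma 14.** *Let the $u_{ti}$ be independent and uniform. Suppose that the learner receives on average at most $m'$ examples from task $t$, the sample sizes being independent of the signs. Given the data, the $u_{ti}$ are independent. Their conditional means $\bar u_{ti}$ depend only on the sample of task $t$, and $\mathbb E|\bar u_{ti}|\le\theta\sqrt{m'/b}$.*

*Proof.* The likelihood factorizes over the pairs $(t,i)$, which gives the first two claims. Suppose that $s$ labels were observed at $(t,i)$. The mean of $|\bar u_{ti}|$ is then the total variation distance between the two possible laws of these labels. Their Bhattacharyya coefficient is $(1-\theta^2)^{s/2}$, so this distance is at most $\sqrt{1-(1-\theta^2)^s}\le\theta\sqrt s$. Finally, $\mathbb E\sqrt s\le\sqrt{m'/b}$. ∎

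*Proof of Theorem 4.* Suppose that a learner beats the stated bound for all large $d$. Its expected excess risk is then at most $\theta/10$. Given an instance with $d=bn$ and $T=\lceil d^\tau\rceil$, we obtain predictors $\hat w_1,\dots,\hat w_T$ as follows.

- A multitask learner is run on samples from $\mu_1,\dots,\mu_T$.
- A transfer learner is trained in the uniform environment on $\mu_1,\dots,\mu_T$, for which $R_{\rm opt}=R^*$. It is then applied to a fresh sample from each $\mu_t$.
- An online learner is fed the multitask sample in $m$ sweeps over the tasks. Just before each example of task $t$, we record the prediction it would make at every pixel. We let $\hat w_t$ be the average of these $m$ vectors. By convexity, the expected excess risk is at most the expected regret per round.

Clip the predictors to $[-1,1]$, which does not increase the hinge loss. Accept the instance if $\Gamma=\Gamma(\hat W)\ge1/2$.

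If 99% of the constraints are satisfiable, (10) and (11) give $\mathbb E\Gamma\ge0.89$. Since $\Gamma\le1$, Markov's inequality shows that we reject with probability at most $0.22$.

For a random instance, Lemma 14 applies with $m'=2m$. We have

$$
\Gamma\le\frac1{bT}\sum_{t,i}|\bar u_{ti}|+\Big|\frac1{bT}\sum_{t,i}(u_{ti}-\bar u_{ti})\,\hat w_t(i,j_{ti})\Big|.
$$

The first term has mean at most $\sqrt2/10$. By conditional independence, the second has mean at most $1/\sqrt{bT}$. We therefore accept with probability at most $0.283+2/\sqrt{bT}$, which is less than $1/3$ for large $n$. This contradicts Hypothesis A. ∎

*Proof of Theorem 5.* Take $f$ from Hypothesis B and put $c=1/(q+f+1)$. Use the code of Lemma 8 with a large length $b$, and let $T=\lceil n^{q+1/2}\rceil$. Present the $bT$ labels $u_{ti}$ to the algorithm, as the entries in row $t$ and column $(i,j_{ti})$. Accept if it makes at most $bT/4$ mistakes. If it exceeds its time bound, reject.

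Suppose that all words of some assignment $z$ lie within distance $f$ of $C$. Then the labels agree with a sign matrix whose rows are atoms $a_{c'}$ with $c'$ within distance $f$ of $C$. There are at most $K=2b^q(b+1)^f$ of these. As $K^c=o(b)$, we can fix $b$ so that, for all large $n$, the assumed mistake bound is at most $bT/12$. We then accept with probability at least $2/3$.

On a random instance each label is a fresh fair coin, so the probability of acceptance tends to zero. This contradicts Hypothesis B. ∎

*Proof of Theorem 6.* Draw $z$ uniformly, draw $c_1,\dots,c_T$ independently and uniformly from $C$, and put $u_{ti}=c_{ti}z(i,j_{ti})$. All constraints are satisfied, so $R^*\le1-\theta$. We first choose the indices so that any $\Delta$ of the vectors $u_t$ are independent and uniform.

Consider a set $J$ of $s\le\min\{\Delta,T\}$ tasks, and nonempty sets $I_t\subseteq\{1,\dots,b\}$ for $t\in J$. The product $\prod_{t\in J}\prod_{i\in I_t}u_{ti}$ has mean zero unless every $|I_t|\ge2q+2$ and every variable $z(i,j)$ occurs in it an even number of times.

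Let the indices be random. Suppose that position $i$ belongs to $k\le s$ of the sets $I_t$. The corresponding $k$ indices can be matched in equal pairs with probability at most $(s/n)^{k/2}$, and different positions are independent.

The assumption on $T$, together with $n\ge d/(2b)$ and $b^{3q+3}\le K^6$, gives

$$
2e\,T\Delta^q\,b^{2q+2}\le n^{q+1}.
$$

In particular $b^2s\le n$, so that

$$
\sum_{|I|\ge2q+2}(s/n)^{|I|/2}\le\sum_{k\ge2q+2}\frac{(b^2s/n)^{k/2}}{k!}\le(b^2s/n)^{q+1}.
$$

The probability that some product has nonzero mean is therefore at most

$$
\sum_{s=1}^{\min\{\Delta,T\}}\left(\frac{eT}s\Big(\frac{b^2s}n\Big)^{q+1}\right)^s\le\sum_{s=1}^\Delta2^{-s}<1 .
$$

Fix indices for which all these means vanish.

Let $(x,y)$ be a test example of task $t$, with $x=(i,j_{ti})$. Put $\bar y=\theta\bar u_{ti}$, where $\bar u_{ti}$ is the function of the sample of task $t$ defined in Lemma 14. The weight $\omega=(1-|\bar y|)/(1+y\bar y)$ lies in $[0,1]$, and hence

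$$
\ell(\hat w_t(x),y)\ge\omega\,\big(1-y\,\hat w_t(x)\big).
$$

The right side is a sum of terms, each involving the labels of at most $\Delta$ tasks. Its expectation is thus unchanged if we make all $u_t$ independent and uniform.

In that model $y$ has mean $\bar y$ given $x$ and the data. The conditional means of $\omega y$ and $\omega$ are then $0$ and $1-|\bar y|$. By Lemma 14,

$$
\mathbb ER(\hat W)\ge1-\theta^2\sqrt{m/b}\ge1-\theta/10 .
$$

So for some choice of $z$ and $c_1,\dots,c_T$ the expected excess risk is at least $0.9\,\theta$, which exceeds the stated bound. ∎

*Proof of Theorem 7.* Let $K=2^k$ and $b=K-1$. Let $C$ be the code whose coordinates are indexed by the nonzero $\xi\in\mathbb F_2^k$ and whose words are $c_\xi=(-1)^{\langle\lambda,\xi\rangle}$, for $\lambda\in\mathbb F_2^k$. It has $K$ words and strength $2$. We may assume $\epsilon\le2^{-b}$. Given an instance from Theorem 9, let the environment draw a constraint and return its task with $\theta=1$.

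If weight $1-\epsilon$ is satisfiable, the atoms $a_c$ give case (a).

Otherwise fix $a\in[-1,1]^d$ and $0<s\le1/2$. Draw an assignment with independent entries of means $s\,a(i,j)$. Its word at constraint $t$ is the all-ones word, which lies in $C$, with probability $2^{-b}\prod_i(1+s\,u_{ti}a(i,j_{ti}))$. Therefore

$$
\mathbb E_t\prod_i\big(1+s\,u_{ti}a(i,j_{ti})\big)\le K+2^b\epsilon\le K+1 .
$$

Put $\Gamma_t(a)=\frac1b\sum_iu_{ti}a(i,j_{ti})$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain

$$
\mathbb E_t\,e^{sb\Gamma_t(a)}\le(K+1)\,e^{s^2b}.
$$

Apply this to the $2K'$ signed atoms of any $D\in\mathcal D_{K'}$. Jensen's inequality gives

$$
\mathbb E_t\max_k|\Gamma_t(a_k)|\le s+\frac{\ln(2K'(K+1))}{sb}.
$$

The hinge loss of a prediction $v$ is at least $1-yv$, so $R_{\mathcal E}(D)\ge1-\mathbb E_t\max_k|\Gamma_t(a_k)|$. Choosing $s=\sqrt{\ln(2K'(K+1))/b}$ gives case (b). If this value exceeds $1/2$, the bound in (b) is negative and holds trivially. ∎
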